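# Types Are Necessary for Scalable Many Agent Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi type mean field reinforcement learning sorts a large population into a few types and keeps only the mean behaviour of each. This is usually treated as a modelling assumption. We prove that it is a consequence of scalability. Suppose that an algorithm with no prior information about which agent is which learns a $Q$ function of $N$ agents from $m$ noisy returns, under every distribution of play. Then that function is uniformly close to a multi type mean field function, with a number of types that does not depend on $N$. No smoothness, decomposition or symmetry of the function is assumed. When each agent has influence $O(1/N)$, we show that $2^{O(m)}$ types suffice and that this is optimal. In that setting we also obtain a characterization: value functions and Nash equilibria can be learned at a sample cost independent of $N$ if and only if boundedly many types suffice at each accuracy.

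## 1 Introduction

The number of joint actions in multiagent reinforcement learning (MARL) grows exponentially with the number of agents. Mean field methods avoid this growth by replacing the population with its average [1]. Ganapathi Subramanian et al. [2] observed that one average is too crude for a diverse population, and proposed one average per *type*. They bound the resulting error for smooth, additively decomposable $Q$ functions. When types are unknown, they cluster agents by their recent actions.

Later work gives guarantees for homogeneous populations [3], given types [4, 5], graphon interactions [6], approximate symmetry [7], nearly homogeneous groups [8], subsampled populations [9] and unknown aggregate statistics [10]. These results start from some form of mean field structure and derive its benefits. They leave open whether the structure is needed. A better architecture might conceivably learn, equally cheaply, a population that no small set of types describes.

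In this paper, we show that this cannot happen for learners that must work under every distribution of play. Our results are as follows.

- A function that can be learned from $m$ returns, without knowing the agents' identities in advance, is approximated on every joint action using a number of types independent of $N$ (Theorem 1). A form of continuity in the mean fields is forced as well (Theorem 2).
- Under bounded influence, $2^{O(m)}$ types suffice (Theorem 3). Hence $o(\log N)$ samples force $N^{o(1)}$ types. This threshold is sharp, since $O(\log N)$ samples can suffice for a function that needs $\Omega(N)$ types (Theorem 5).
- Under bounded influence, boundedly many types are equivalent to scalable subsampling, online prediction, batch learning and equilibrium learning (Theorem 4).

To our knowledge, no such converse was known. The closest result is due to Blais and Yoshida [11]. They show that a property of a string can be tested from a constant number of random coordinates exactly when it essentially depends on the densities in a constant number of parts. This is the analogue of the equivalence (a)⇔(b) in Theorem 4. Their tester sees few coordinates of one input, whereas our learner sees every agent and is limited only in its number of examples. Ng [12] and Abbe and Boix-Adserà [13] derive lower bounds from the symmetry of a learning algorithm, and we use their observation that such an algorithm learns a whole orbit of functions. The proof of Theorem 1 adapts the minimax and sparsification strategy of Moran and Yehudayoff [14]. The proof of Theorem 3 combines refinement in the style of Frieze and Kannan [15] with a martingale analogue of Chang's lemma [16].

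## 2 Background

**Profiles and $Q$ Functions**: There are $N$ agents and a finite alphabet $\Sigma$ of size $q\ge2$. A *profile* $x=(x^1,\dots,x^N)\in\Sigma^N$ records each agent's action, local state, or both. We study functions $f:\Sigma^N\to[0,1]$. The main example is the normalized $Q$ function of a learning agent, viewed as a function of the population with the agent's own state and action fixed. We write $d(x,y)$ for the fraction of agents on which $x$ and $y$ differ, and $\|g\|_\mu=\mathbb E_{x\sim\mu}|g(x)|$. A permutation $\sigma$ of the agents acts by $(\sigma x)^{\sigma(i)}=x^i$, and $f^\sigma(x)=f(\sigma x)$.

**Multi Type Mean Fields**: Let $P$ be a partition of the agents into types. The mean field $\bar x_C$ of a type $C\in P$ is the empirical distribution of $(x^i)_{i\in C}$. Write $x\equiv_P y$ if $\bar x_C=\bar y_C$ for every $C$. Equivalently, $y=\sigma x$ for some $\sigma$ in the group $G_P$ of permutations that preserve each type. For uniform $\sigma\in G_P$, the function $f_P(x)=\mathbb E_\sigma f(\sigma x)$ depends only on the mean fields, so it has the form used in [2]. Moreover,

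$$\|f-f_P\|_\infty\le \operatorname{osc}_P(f):=\max_{x\equiv_P y}|f(x)-f(y)|.$$

Let $M(f,\varepsilon)$ be the least number of types in a partition with $\operatorname{osc}_P(f)\le\varepsilon$.

**Learning from Returns**: A sample is a pair $(x,Y)$ with $x\sim\mu$, $Y\in[0,1]$ and $\mathbb E[Y\mid x]=f(x)$. A class $\mathcal F$ is *$(m,\varepsilon)$-learnable* if some algorithm, given $m$ independent samples, outputs $\hat f$ with $\mathbb E\|\hat f-f\|_\mu\le\varepsilon$. This must hold for every $f\in\mathcal F$, every $\mu$ and every such law of $Y$. The running time and the form of $\hat f$ are unrestricted.

**Stochastic Games**: A game has horizon $H$, local state space $\Sigma$, a finite action set $A$ and an initial profile $x_1\sim\mu$. Suppose agent $j$ is in state $u$ and plays $a$ at step $h$. It receives a reward in $[0,1]$ with conditional mean $r^j_h(u,a;x_h)$, and moves to $v$ with probability $p^j_h(v\mid u,a;x_h)$. Moves are conditionally independent across agents, while rewards may be correlated. Interaction through actions can be modelled by recording the last action in the local state. The game is *over $\mathcal F$* if all the functions $r^j_h(u,a;\cdot)$ and $p^j_h(v\mid u,a;\cdot)$ belong to $\mathcal F$. They may differ from agent to agent.

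A *plan* is a map $b:[H]\times\Sigma\to A$. A policy assigns a distribution over plans to each initial profile, and agents draw their plans independently. With $V^j$ denoting expected total reward, we measure average exploitability, as in [8]:

$$\operatorname{Gap}(\pi)=\mathbb E_{x_1}\frac1N\sum_j\Big[\max_b V^j(b,\pi^{-j};x_1)-V^j(\pi;x_1)\Big].$$

The learner chooses the policies in each episode and observes all states, actions and rewards.

**Standard Inequalities**: Throughout, $\xi_1,\xi_2,\dots$ are independent uniform signs. We use three facts [17, Chapter 26].

- *Symmetrization.* For i.i.d. $Z_1,\dots,Z_n$ and a class of bounded functions $\psi$, the expected supremum of $\frac1n\sum_t\psi(Z_t)-\mathbb E\psi$, and that of its negative, are at most $2\,\mathbb E\sup_\psi\frac1n\sum_t\xi_t\psi(Z_t)$.
- *Contraction.* Composing each term of the last sum with a $c$-Lipschitz function multiplies the expected supremum by at most $c$.
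- *Maximal inequality.* If each of $K$ random variables satisfies $\mathbb Ee^{\lambda Z}\le e^{\lambda^2v/2}$ for all $\lambda>0$, their expected maximum is at most $\sqrt{2v\ln K}$.

## 3 Scalable MARL and Types

### 3.1 Mean Field Approximation

We make two assumptions and prove two lemmas before the main theorem.

**Assumption 1** (unknown identities): If $f\in\mathcal F$, then $f^\sigma\in\mathcal F$ for every permutation $\sigma$.

**Assumption 2** (learnability): $\mathcal F$ is $(m,\varepsilon)$-learnable, where $m\ge1$ and $0<\varepsilon\le1$.

Assumption 1 places no restriction on an individual function, since the relabellings of any function form such a class. It restricts only prior knowledge. If an algorithm commutes with relabelling the agents and learns $f$ under every $\mu$, then it learns every $f^\sigma$. Fully connected networks with i.i.d. initial weights, trained by gradient descent, commute with relabelling [12, 13].

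We fix

$$D=2^{m+1},\qquad n=\lceil 2(m+1)/\varepsilon^2\rceil\le 5m/\varepsilon^2 .$$

**Lemma 1.** *Under Assumption 2, for every $\mu$ there are at most $D$ members of $\mathcal F$ such that each $f\in\mathcal F$ is within $4\varepsilon$ of one of them in $\|\cdot\|_\mu$. Consequently, for any profiles $x_1,\dots,x_n$ and 1-Lipschitz maps $\psi_t:[0,1]\to[0,1]$,*

$$\mathbb E_\xi\sup_{g\in\mathcal F}\frac1n\sum_{t=1}^n\xi_t\psi_t(g(x_t))\le5\varepsilon. \tag{1}$$

*Proof.* We use the counting argument of Benedek and Itai [18]. By Jensen's inequality, we may average out the learner's internal randomness and assume it is deterministic. Take returns in $\{0,1\}$. Once the $m$ sampled profiles are fixed, the learner has at most $2^m$ possible outputs.

Suppose $g_1,\dots,g_K\in\mathcal F$ are pairwise more than $4\varepsilon$ apart. Fix $l$. By Markov's inequality, with probability at least $1/2$ over the profiles, some possible output is within $2\varepsilon$ of $g_l$. No output is that close to two of the functions, so $K/2\le2^m$. A maximal separated family is therefore the required net.

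For (1), take the net for the empirical distribution of $x_1,\dots,x_n$. Replacing $g$ by its nearest net element costs at most $4\varepsilon$. The maximal inequality bounds the contribution of the net by $\sqrt{2\ln D/n}\le\varepsilon$. ∎

We will find one partition for several functions at once, such as the $Q$ functions of all the agents. Fix any list $f_1,\dots,f_J\in\mathcal F$ and define the pseudometric

$$\Delta(x,y)=\frac1J\sum_{j=1}^J|f_j(x)-f_j(y)|.$$

For a sequence $S=(x_1,\dots,x_n)$ of profiles, let $P(S)$ put two agents in the same type when they have the same symbol in every $x_t$. There are at most $q^n$ types. This is an idealized form of the clustering by action history in [2]. Define

$$e_S(x)=\mathbb E_\sigma\,\Delta(\sigma x,x),\qquad \sigma\text{ uniform in }G_{P(S)}.$$

**Lemma 2.** *Under Assumptions 1 and 2, for every $\mu$ there is a sequence $S$ of $n$ profiles with $\mathbb E_{x\sim\mu}e_S(x)\le10\varepsilon$.*

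*Proof.* Draw $S\sim\mu^n$. Every $\sigma\in G_{P(S)}$ fixes each $x_t$. Hence $f_j^\sigma$ belongs to $\mathcal F$ and agrees with $f_j$ on $S$, which gives

$$\|f_j^\sigma-f_j\|_\mu\le\sup_{g\in\mathcal F}\Big[\|g-f_j\|_\mu-\frac1n\sum_t|g(x_t)-f_j(x_t)|\Big].$$

By symmetrization and (1), the right side has expectation at most $10\varepsilon$. Average over $\sigma$ and $j$, and choose an $S$ that does at least as well as the mean. ∎

Lemma 2 gives types that depend on $\mu$ and work on average. The main theorem gives one set of types that works on every profile.

**Theorem 1.** *Under Assumptions 1 and 2, there is a partition $P$ with at most $q^{15m2^m/\varepsilon^4}$ types such that $\Delta(x,y)\le40\varepsilon$ whenever $x\equiv_Py$. In particular, whatever the number of agents,*

$$M(f,40\varepsilon)\le q^{15m2^m/\varepsilon^4}\qquad\text{for every }f\in\mathcal F.$$

*Proof.* Consider the finite zero-sum game in which one player picks $S$, the other picks $x$, and the first pays $e_S(x)$. By Lemma 2 and the minimax theorem, there is a distribution $\nu$ with

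$$\mathbb E_{S\sim\nu}\,e_S(x)\le10\varepsilon\qquad\text{for every }x. \tag{2}$$

We replace $\nu$ by a sample whose size does not depend on $N$. Let $r=\lceil D/\varepsilon^2\rceil\le3\cdot2^m/\varepsilon^2$. Draw independent pairs $(S_l,\sigma_l)$ for $l\le r$, with $S_l\sim\nu$ and $\sigma_l$ uniform in $G_{P(S_l)}$. Jensen's inequality, followed by (2) and symmetrization, gives

$$\begin{aligned}\mathbb E\max_x\frac1r\sum_le_{S_l}(x)&\le\mathbb E\max_x\frac1r\sum_l\Delta(\sigma_lx,x)\\&\le10\varepsilon+2\,\mathbb E\max_x\frac1r\sum_l\xi_l\Delta(\sigma_lx,x).\end{aligned} \tag{3}$$

Fix $\sigma_1,\dots,\sigma_r$. Let $X=X(\xi)$ attain the last maximum, and let $\mu$ be the law of $X$. Apply Lemma 1 to this $\mu$ to obtain a net $(g_c)$ of size at most $D$.

Fix $j$. Assign each index $l$ to a net element $g_{c(l)}$ within $4\varepsilon$ of $f_j^{\sigma_l}$, and let $r_c$ be the number of indices assigned to $c$. Then

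$$\begin{aligned}\mathbb E_\xi\sum_l\xi_l\big|f_j^{\sigma_l}(X)-f_j(X)\big|&\le4\varepsilon r+\sum_c\mathbb E_\xi\Big[\big|g_c(X)-f_j(X)\big|\sum_{l:\,c(l)=c}\xi_l\Big]\\&\le4\varepsilon r+\sum_c\sqrt{r_c}\;\le\;4\varepsilon r+\sqrt{Dr}\;\le\;5\varepsilon r.\end{aligned}$$

Averaging over $j$ shows that (3) is at most $20\varepsilon$. Hence some $S_1,\dots,S_r$ satisfy $\frac1r\sum_le_{S_l}(x)\le20\varepsilon$ for all $x$.

Let $P$ be the common refinement of $P(S_1),\dots,P(S_r)$. It has at most $q^{nr}$ types, and $nr\le15m2^m/\varepsilon^4$. Suppose $x\equiv_Py$. For uniform $\sigma\in G_{P(S_l)}$, the profiles $\sigma x$ and $\sigma y$ have the same law. The triangle inequality therefore gives $\Delta(x,y)\le e_{S_l}(x)+e_{S_l}(y)$. Averaging over $l$ proves the first claim. The second is the case $J=1$. ∎

The analysis in [2] also assumes that $Q$ varies smoothly with the mean fields. The next theorem shows that learnability forces a version of this too, away from the boundary of the simplex.

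**Theorem 2.** *Under Assumptions 1 and 2, let $f\in\mathcal F$ and let $P$ be any partition. Suppose $x$ and $y$ have the same empirical distribution over the whole population. Suppose also that, for some symbol $u_0$, every type $C$ satisfies $\|\bar x_C-\bar y_C\|_1\le\bar x_C(u_0)/n$. Then*

$$|f(x)-f(y)|\le10\varepsilon+2\operatorname{osc}_P(f).$$

*Proof.* Construct a profile $z$ as follows. In each type $C$, give each symbol $u\ne u_0$ to $|C|\min(\bar x_C(u),\bar y_C(u))$ agents, and give $u_0$ to the rest. At least $|C|\bar x_C(u_0)$ agents of $C$ receive $u_0$. We can therefore choose disjoint sets $E_1,\dots,E_n$ of agents holding $u_0$, each containing $|C|\,\|\bar x_C-\bar y_C\|_1$ agents of every type $C$.

By changing $z$ only on $E_t$, we can supply the missing symbols and obtain a profile $x_t\equiv_Px$. In the same way we obtain $y_t\equiv_Py$. These two profiles agree outside $E_t$ and have the same overall counts. Hence some permutation $\tau_t$ supported on $E_t$ sends $x_t$ to $y_t$. For $s\ne t$, it fixes $x_s$ and $y_s$, because they are constant on $E_t$.

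Given signs $\xi$, let $\sigma$ be the product of the $\tau_t$ with $\xi_t=-1$. Then $f^\sigma(x_t)$ equals $f(x_t)$ if $\xi_t=1$, and $f(y_t)$ otherwise. By (1),

$$5\varepsilon\ge\frac1{2n}\sum_t\big(f(x_t)-f(y_t)\big)\ge\frac{f(x)-f(y)}2-\operatorname{osc}_P(f).$$

Using instead the $\tau_t$ with $\xi_t=1$ bounds $f(y)-f(x)$. ∎

### 3.2 Number of Types

We now determine the number of types under the usual scaling of mean field models, in which no single agent matters much.

**Assumption 3** (influence at most $L$): $|f(x)-f(y)|\le L\,d(x,y)$ for all $f\in\mathcal F$ and all profiles $x,y$.

Define the distance between mean fields by

$$d_P(x,y)=\min_{\sigma\in G_P}d(x,\sigma y)=\sum_{C\in P}\frac{|C|}N\sum_u\big(\bar x_C(u)-\bar y_C(u)\big)_+ .$$

The equality follows by matching as many equal symbols as possible within each type.

**Lemma 3.** *Let $x_1,y_1,\dots,x_T,y_T$ be profiles. Let $P_0$ have one type, and let $P_t$ group the agents that agree in each of $x_1,y_1,\dots,x_t,y_t$. Suppose $x_t\equiv_{P_{t-1}}y_t$ for all $t$. Then every partition $P$ with at most $K$ types satisfies*

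$$\sum_{t=1}^Td_P(x_t,y_t)\le\sqrt{2T\ln K}.$$

*Proof.* For $C\in P$, let $U_{C,t}$ be the set of symbols that occur on $C$ more often in $x_t$ than in $y_t$. For every agent $i$, whether or not it lies in $C$, put

$$Z_C(i)=\sum_{t=1}^T\big(\mathbf 1[x_t^i\in U_{C,t}]-\mathbf 1[y_t^i\in U_{C,t}]\big).$$

Choose $i$ uniformly. The $t$-th summand lies in $[-1,1]$, is constant on each type of $P_t$, and has mean zero on each type of $P_{t-1}$. The summands are thus martingale differences, and Hoeffding's lemma gives $\mathbb E_ie^{\lambda Z_C(i)}\le e^{\lambda^2T/2}$. Writing $C(i)$ for the type of $i$ in $P$, we obtain

$$\sum_td_P(x_t,y_t)=\mathbb E_iZ_{C(i)}(i)\le\mathbb E_i\max_CZ_C(i)\le\sqrt{2T\ln K}.\qquad∎$$

**Theorem 3.** *Under Assumptions 1, 2 and 3, there is a partition $P$ with at most $\exp\big(20L^2m(\ln q)^2/\varepsilon^4\big)$ types such that $\Delta(x,y)\le21\varepsilon$ whenever $x\equiv_Py$. In particular,*

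$$\ln M(f,21\varepsilon)\le\frac{20L^2(\ln q)^2}{\varepsilon^4}\,m\qquad\text{for every }f\in\mathcal F.$$

*Proof.* Start from the trivial partition $P_0$. As long as there are $x_t\equiv_{P_{t-1}}y_t$ with $\Delta(x_t,y_t)>21\varepsilon$, refine by these two profiles to obtain $P_t$. Suppose that $T\ge1$ steps have been made. Apply Lemma 2 to the empirical distribution of the $2T$ chosen profiles, and let $S$ be the resulting sequence.

For any $x,y$, choose $\tau\in G_{P(S)}$ with $d(x,\tau y)=d_{P(S)}(x,y)$. Apply the triangle inequality along $x,\ \sigma x,\ \sigma\tau y,\ y$ and average over $\sigma\in G_{P(S)}$. This gives

$$\Delta(x,y)\le e_S(x)+L\,d_{P(S)}(x,y)+e_S(y).$$

Now average over the $T$ pairs and use Lemma 3 with $K=q^n$:

$$21\varepsilon<20\varepsilon+L\sqrt{2n\ln q/T}.$$

Hence $T<2L^2n\ln q/\varepsilon^2\le10L^2m\ln q/\varepsilon^4$. The process stops within this many steps. Its final partition has the required property and at most $q^{2T}$ types. ∎

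Appendix A shows that the linear dependence on $m$ cannot be improved.

### 3.3 Mean Field Update

For the converse, we need an update rule that benefits from types without being told what they are. Fix $k$, and let $I\in[N]^k$ list $k$ agents drawn independently and uniformly. Write $x^I$ for their symbols. For $w:[N]^k\times\Sigma^k\to\mathbb R$, define

$$f_w(x)=\mathbb E_I\,w(I,x^I),\qquad\langle w,w'\rangle=\mathbb E_I\sum_{u\in\Sigma^k}w(I,u)w'(I,u).$$

Then $f_w(x)=\langle w,\phi_x\rangle$, where $\phi_x(I,u)=\mathbf 1[x^I=u]$ has norm one. Every $[0,1]$-valued $w$ satisfies $\|w\|^2\le q^k$.

In round $t$, a profile $x_t$ and a flag $c_t\in\{0,1\}$ arrive, possibly depending on the past. If $c_t=1$, a return $Y_t\in[0,1]$ follows, with conditional mean $f(x_t)$. Let $W$ be a closed convex set containing $w_1=0$, with projection $\Pi_W$. The prediction $\hat y_t$ is $f_{w_t}(x_t)$ clipped to $[0,1]$, and the update is

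$$w_{t+1}=\Pi_W\big(w_t+\alpha c_t(Y_t-\hat y_t)\phi_{x_t}\big),\qquad\alpha=\sqrt{q^k/T}. \tag{4}$$

The next lemma is the standard analysis of online gradient descent [19].

**Lemma 4.** *If $W$ contains a $[0,1]$-valued $w^*$ with $\|f_{w^*}-f\|_\infty\le\eta$, then*

$$\mathbb E\,\frac1T\sum_{t=1}^Tc_t|\hat y_t-f(x_t)|\le\Big(\eta+\sqrt{q^k/T}\Big)^{1/2}.$$

*Proof.* Projection does not increase the distance to $w^*$, so

$$\|w_{t+1}-w^*\|^2\le\|w_t-w^*\|^2-2\alpha c_t(\hat y_t-Y_t)\big(f_{w_t}(x_t)-f_{w^*}(x_t)\big)+\alpha^2.$$

Taking expectations replaces $Y_t$ by $f(x_t)$. Clipping ensures that $(\hat y_t-f(x_t))(f_{w_t}(x_t)-\hat y_t)\ge0$. Therefore

$$(\hat y_t-f(x_t))\big(f_{w_t}(x_t)-f_{w^*}(x_t)\big)\ge(\hat y_t-f(x_t))^2-\eta.$$

Summing over $t$ bounds $\mathbb E\frac1T\sum_tc_t(\hat y_t-f(x_t))^2$ by $\eta+q^k/(2\alpha T)+\alpha/2$. The Cauchy–Schwarz inequality completes the proof. ∎

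**Theorem 4.** *Fix $\Sigma$ and $L$. For each $N$, let $\mathcal F_N$ satisfy Assumptions 1 and 3 and contain the constant functions. The following are equivalent, where $M,k,m,T$ must not depend on $N$.*

- **(a) Types.** *For every $\varepsilon>0$ there is $M$ such that $M(f,\varepsilon)\le M$ for all $f\in\mathcal F_N$.*
- **(b) Subsampling.** *For every $\varepsilon>0$ there is $k$ such that each $f\in\mathcal F_N$ satisfies $\|f-f_w\|_\infty\le\varepsilon$ for some $w:[N]^k\times\Sigma^k\to[0,1]$.*
- **(c) Online prediction.** *For every $\varepsilon>0$ there is $T$ such that some algorithm predicts every $f\in\mathcal F_N$ from returns, with expected average error at most $\varepsilon$ over $T$ adversarially chosen profiles.*
- **(d) Batch learning.** *For every $\varepsilon>0$ there is $m$ such that $\mathcal F_N$ is $(m,\varepsilon)$-learnable.*
- **(e) Equilibrium learning.** *For every $\varepsilon>0$, $H$ and $A$ there is $T$ such that some algorithm, after $T$ episodes of any game over $\mathcal F_N$, outputs $\pi$ with $\mathbb E\operatorname{Gap}(\pi)\le\varepsilon$.*

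*Proof.* **(d)⇒(a)** is Theorem 3.

**(a)⇒(b).** Let $P$ have at most $M$ types and satisfy $\operatorname{osc}_P(f)\le\varepsilon/2$. Let $\lambda(x)$ be the law of $(C(i),x^i)$ for a uniform agent $i$. The total variation distance between $\lambda(x)$ and $\lambda(y)$ is $d_P(x,y)$. Since $f_P$ is $G_P$-invariant and has influence at most $L$, we have $|f_P(x)-f_P(y)|\le L\,d_P(x,y)$. Thus

$$g(\lambda)=\min\Big\{1,\ \min_x\big[f_P(x)+L\operatorname{TV}(\lambda,\lambda(x))\big]\Big\}$$

is $L$-Lipschitz, takes values in $[0,1]$, and satisfies $g(\lambda(x))=f_P(x)$.

Let $w(I,u)$ be the value of $g$ at the empirical law of the $k$ pairs $(C(I_l),u_l)$. An empirical law on $Mq$ points has expected total variation error at most $\frac12\sqrt{Mq/k}$. Hence $\|f-f_w\|_\infty\le\varepsilon$ once $k\ge L^2Mq/\varepsilon^2$. This $f_w$ also has influence at most $L$, because $|w(I,x^I)-w(I,y^I)|$ is at most $L$ times the fraction of sampled agents on which $x$ and $y$ differ.

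**(b)⇒(c)** follows from Lemma 4, with $W$ the whole space and every $c_t=1$.

**(c)⇒(d).** Run the online algorithm on independent samples, and output its prediction rule from a uniformly random round.

**(a)⇒(e)** is proved in Appendix B.

**(e)⇒(d).** Fix an integer $R\ge1$ and put $\theta_l=l/R$ for $1\le l\le R$. Consider the game with $H=1$ and $x_1\sim\mu$ in which, for every agent, action 1 has mean reward $f(x_1)$ and action 0 pays $\theta_l$. One sample $(x,Y)$ simulates an episode, by paying $Y$ to all agents who choose action 1.

Learn each of these $R$ games to expected gap $R^{-2}$. Let $p_l(x)$ be the resulting probability of action 1, averaged over agents. The gap in game $l$ is

$$\mathbb E_{x\sim\mu}\Big[|f(x)-\theta_l|\cdot\big|p_l(x)-\mathbf 1[\theta_l\le f(x)]\big|\Big].$$

Output $\hat f=\frac1R\sum_lp_l$. The average of the indicators is within $1/R$ of $f(x)$, and at most two thresholds satisfy $|f(x)-\theta_l|<1/R$. Therefore $\mathbb E\|\hat f-f\|_\mu\le3/R+R\cdot R^{-2}=4/R$, using $RT$ samples. ∎

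Combined with Theorem 3, the last reduction shows that equilibrium learning also needs a number of episodes at least proportional to the logarithm of the number of types.

## 4 Implementation

The vectors in (4) need not be stored when $W$ is the whole space, because

$$\langle\phi_x,\phi_y\rangle=\Pr[x^I=y^I]=(1-d(x,y))^k.$$

**Algorithm 1: Value prediction for unknown types**

1. Choose the order $k$ and the number of rounds $T$. Set $\alpha=\sqrt{q^k/T}$.
2. For $t=1,\dots,T$:
   - Observe the profile $x_t$.
   - Predict $\hat y_t=\sum_{s<t}\beta_s(1-d(x_s,x_t))^k$, clipped to $[0,1]$.
   - Observe $Y_t$, and store $x_t$ and $\beta_t=\alpha(Y_t-\hat y_t)$.

For fixed $k$, round $t$ takes $O(Nt)$ operations. The algorithm uses no information about the class beyond $k$ and $T$. By Theorem 4 it is universal among classes satisfying Assumptions 1 and 3. If any method learns such a class at every accuracy with a sample size independent of $N$, then so does Algorithm 1, even against adversarial play. Its sample size may be much larger than that of the best method for the class.

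## 5 Conclusion

In this paper, we proved a converse for multi type mean field reinforcement learning. If identities are unknown and a $Q$ function can be learned at a sample cost independent of the population size, then a bounded number of mean fields approximately determines it. Under bounded influence, this condition characterizes scalable value learning and equilibrium learning. Functions that need a positive power of $N$ types first become learnable at order $\log N$ samples.

The necessity results concern finite alphabets, noisy returns and learners that succeed under every distribution of profiles. They do not exclude exploiting one particular distribution. The equilibrium learner is centralized, controls average exploitability within the policy class of Section 2, and is not claimed to be computationally efficient. We do not know whether the doubly exponential bound of Theorem 1 can be made singly exponential without Assumption 3.

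## Appendix A: Illustrative Example

This example shows that Theorem 3 is sharp. Let $\Sigma=\{0,1\}$ and suppose $2K$ divides $N$. Split the agents into $2K$ equal teams, and let $\bar x_b$ be the fraction of team $b$ playing 1. Pair the teams, and reward coordination within each pair:

$$f(x)=\frac1K\sum_{b=1}^K\bar x_{2b-1}\,\bar x_{2b}.$$

The class $\mathcal F$ of all relabellings of $f$ satisfies Assumptions 1 and 3 with $L=2$.

**Theorem 5.** *For every $\varepsilon>0$, this class is $(\lceil32\ln(4K)/\varepsilon^4\rceil,\varepsilon)$-learnable. However, $M(f,1/9)>K/2$.*

*Proof.* Each $g\in\mathcal F$ has the form $g(x)=\mathbb E_{(i,j)\sim\omega}[x^ix^j]$, where $\omega$ gives each ordered pair probability at most $4K/N^2$. Fix $x_1,\dots,x_m$ and put $Z_{ij}=\sum_t\xi_tx_t^ix_t^j$. By Jensen's inequality, for $\lambda>0$,

$$\mathbb E_\xi\exp\Big(\lambda\sup_g\sum_t\xi_tg(x_t)\Big)\le\frac{4K}{N^2}\sum_{i,j}\mathbb E_\xi e^{\lambda Z_{ij}}\le4Ke^{\lambda^2m/2}.$$

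Optimizing $\lambda$ gives $\mathbb E_\xi\sup_g\frac1m\sum_t\xi_tg(x_t)\le\sqrt{2\ln(4K)/m}$.

Let $\hat f$ minimize the empirical squared loss over $\mathcal F$. Its excess risk equals its squared $L^2(\mu)$ distance from the target. The loss is 2-Lipschitz, so symmetrization and contraction bound the expected excess risk by $4\sqrt{2\ln(4K)/m}$. For the stated $m$ this is at most $\varepsilon^2$, which proves learnability.

Now let $P$ have $M\le K/2$ types. Give each pair of teams an independent fair bit, and let $x$ be the profile in which every agent plays the bit of its pair. Then $\mathbb Ef(x)=1/2$. Take a uniform $\sigma\in G_P$ and set $y^i=x^{\sigma(i)}$, so that $y\equiv_Px$. For $i\ne j$,

$$\mathbb E[y^iy^j]=\tfrac14+\tfrac14\Pr[\sigma(i)\text{ and }\sigma(j)\text{ lie in the same pair of teams}].$$

Given $\sigma(j)$, the agent $\sigma(i)$ is uniform on $C(i)\setminus\{\sigma(j)\}$. The probability above is therefore at most $(N/K)/|C(i)|$, whose average over $i$ is $M/K$. Since $f(y)$ is the average of $y^iy^j$ over a uniform agent $i$ and a uniform member $j$ of its partner team, we get

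$$\mathbb Ef(y)\le\frac14+\frac M{4K}\le\frac38.$$

Hence $\operatorname{osc}_P(f)\ge1/8$. ∎

At fixed small $\varepsilon$, this gives $(m,\varepsilon)$-learnable classes that need $2^{\Omega(m)}$ types. Taking $K=N/2$ gives a class that is learnable from $O(\log N)$ samples and needs more than $N/4$ types.

## Appendix B: Proof that (a) Implies (e) in Theorem 4

Assume $\varepsilon\le1$. Let $B=|A|^{qH}$ be the number of plans, let $\delta=\varepsilon/(2H)$, and let $\rho>0$ be chosen below.

**Estimation.** Let $W$ consist of the $[0,1]$-valued $w$ for which $f_w$ has influence at most $L$. This set is closed, convex and contains zero. It also contains the approximations constructed in the proof of (a)⇒(b). We can therefore choose $k$ and $T$, independently of $N$, so that the bound in Lemma 4 is at most $\rho$ for every $f\in\mathcal F_N$.

Run one copy of (4) for each function $r_h^j(u,a;\cdot)$ and $p_h^j(v\mid u,a;\cdot)$, with one round per episode. Its input is the profile at step $h$. Its flag is 1 when agent $j$ is in state $u$ and plays $a$ at that step. Its return is the reward, or the indicator that the next state is $v$.

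Before each episode, form an estimated game from the current predictors, taking the Euclidean projection of each transition vector onto the simplex. This projection is nonexpansive and fixes the true vector. Hence the estimated transitions $\hat p$ are $qL$-Lipschitz from $d$ to $\|\cdot\|_1$. Also, $\|\hat p-p\|_1$ is at most $q$ times the sum of the $q$ prediction errors.

**Play.** For each $x_1$, let $\pi_t$ be a Nash equilibrium of the estimated game in which every agent must give every plan probability at least $\delta/B$. It exists by Nash's theorem. In the estimated game, an unrestricted deviation gains at most $\delta H$. Play $\pi_t$ in episode $t$, and finally output $\pi_t$ for a uniformly random $t\le T$.

**Analysis.** Define the model error of agent $i$ along a trajectory by

$$\mathrm{err}^i=\sum_h\Big(|\hat r_h^i-r_h^i|+\|\hat p_h^i-p_h^i\|_1\Big)(x_h^i,a_h^i;x_h).$$

Let $\kappa_t^i(x_1)$ be its expectation in the true game under $\pi_t$, given $x_1$ and the earlier episodes. In this appendix, a bar denotes an average over agents. Summing Lemma 4 over the copies belonging to each agent gives

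$$\mathbb E\,\frac1T\sum_t\bar\kappa_t(x_1)\le Hq|A|(1+q^2)\rho. \tag{5}$$

Fix $t$, $x_1$, an agent $j$ and a plan $b$. Let $\gamma^i$ be the expectation of $\mathrm{err}^i$ in the true game under $(b,\pi_t^{-j})$. Since $\pi_t^j$ gives $b$ probability at least $\delta/B$, we have $\gamma^i\le(B/\delta)\kappa_t^i(x_1)$ for every $i$.

Run $(b,\pi_t^{-j})$ in the true and estimated games with the same sampled plans. Couple the transitions of each agent maximally, and independently across agents. Let $z_h^i$ be the probability that agent $i$ has different states in the two games at step $h$. Equal states lead to equal actions, so

$$z_1^i=0,\qquad z_{h+1}^i\le z_h^i+\gamma^i+qL\bar z_h.$$

Averaging over $i$ gives $\bar z_h\le H(1+qL)^H\bar\gamma$. Substituting back gives $z_h^j\le H\big(\gamma^j+qLH(1+qL)^H\bar\gamma\big)$. The expected rewards of agent $j$ at step $h$ differ by at most $z_h^j+\gamma^j+L\bar z_h$. Thus, for a constant $c$ depending only on $H,q,L$,

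$$\big|V^j(b,\pi_t^{-j};x_1)-\hat V^j(b,\pi_t^{-j};x_1)\big|\le\frac{cB}\delta\big(\kappa_t^j(x_1)+\bar\kappa_t(x_1)\big).$$

This holds for every $b$, so it also holds for the mixture $\pi_t^j$. Consequently,

$$\operatorname{Gap}(\pi_t)\le\delta H+\frac{4cB}\delta\,\mathbb E_{x_1}\bar\kappa_t(x_1).$$

By (5), the output has expected gap at most $\varepsilon/2+4cBHq|A|(1+q^2)\rho/\delta$. This is at most $\varepsilon$ for a sufficiently small $\rho$ that does not depend on $N$. ∎
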